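# Penalized Kernel Principal Logistic Regression and the Limits of Model-Free Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse sufficient dimension reduction seeks the smallest set of predictors that carries all the information about a response. We determine when this set, assumed to exist, can be recovered without a model. Call a selection rule safe if it loses no information in the limit under any distribution. For an arbitrary family of laws of the response and its relevant predictors, we prove that a safe rule can remove any fixed number of irrelevant predictors if and only if the noise level has a universally consistent estimator that eventually errs on the low side on that family. In that case a suitably tuned max-SCAD penalized kernel principal logistic regression does so and equals an oracle fit. For families with bounded densities, the criterion says that the regressions share one approximation rate, however slow. The global minimizer then has the oracle property for $\log p=o(n)$, provided that the relevant set stays separated from other sets of no greater size. No linearity, coverage or covariance condition is used. A corresponding criterion decides which assumptions on the response and the conditioning variables make conditional independence testable. For continuous binary regressions with continuous designs, even a list of $p-1$ candidate sets cannot always contain the relevant set in the limit.

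*Keywords:* conditional independence, max-SCAD penalty, nonlinear sufficient dimension reduction, oracle property, principal logistic regression

## 1. Introduction

Consider a real response $Y$ and a predictor $\mathbf X\in\mathbb R^p$. Sufficient dimension reduction (SDR) looks for a simple function $\mathbf f$ such that

$$Y\perp \mathbf X\mid \mathbf f(\mathbf X). \tag{1}$$

Classical SDR takes $\mathbf f$ to be linear [1]. Nonlinear SDR drops this restriction and targets the smallest $\sigma$-field with property (1), called the central $\sigma$-field [2, 3].

Sparse SDR also asks which predictors are needed. A set $S\subseteq[p]=\{1,\dots,p\}$ is *sufficient* if

$$Y\perp\mathbf X\mid \mathbf X_S. \tag{2}$$

If one sufficient set is contained in all the others, we call it the *relevant set* and denote it by $A$. It exists, for example, when $\mathbf X$ has a positive density on a rectangle.

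Shin and Artemiou [4] introduced principal logistic regression (PLR), which dichotomizes $Y$ at several cutoffs and fits a logistic loss at each. They applied the SCAD penalty [5] to the largest coefficient of each predictor across cutoffs and obtained an oracle property. Their theory is linear, keeps $p$ fixed, and relies on linearity and coverage conditions. They left open both a penalized kernel version and the case of diverging $p$. Behind these problems lies a more basic one. Property (2) involves no model, so what must be assumed in order to recover $A$?

Many sufficient conditions are known. Nonparametric selection has been based on sums of kernel norms [6, 7], derivative penalties [8], estimated gradients [9, 10] and Fourier coefficients [11]. The guarantees place the target in a kernel space or a smoothness class, usually with further conditions on the design. The method of Azadkia and Chatterjee [12] is model-free, but its guarantee is that the selected set is sufficient, which allows irrelevant predictors to remain.

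In the other direction, Shah and Peters [13] showed that a conditional independence test that is valid for all absolutely continuous laws has no power. This concerns uniform validity, whereas an oracle property concerns each fixed law. A test intended to be consistent for every law was proposed in [14], and a gap in its proof was noted in [15]. Boeken et al. [16] ruled out such tests among those with open decision regions, and recovered testability under a Lipschitz assumption. Abstract topological criteria for consistency go back to [17, 18]. To our knowledge, no earlier result gives a necessary and sufficient condition on the regression itself.

In this article we give such a condition, for arbitrary Borel laws and arbitrary measurable procedures. Our main result, Theorem 2, shows that exact selection by a rule that is sufficient under every law is equivalent to consistent estimation of the noise level *from below*. The proof converts any such rule into a vanishing, data-based bound on the error of a regression fit. A penalized kernel PLR has the oracle property on every family that meets the condition.

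Section 2 introduces kernel PLR. Section 3 adds the penalty, proves a finite-sample oracle property, and states the characterization. Section 4 treats conditional independence tests, shows what fails under continuity alone, and gives two remedies. Section 5 closes with a discussion, and the proofs are in the Appendix.

## 2. Kernel Principal Logistic Regression for Nonlinear SDR

### 2.1. Kernel Principal Logistic Regression

After a fixed strictly increasing transformation of each predictor, we may take $\mathbf X\in[0,1]^p$. Fix a dense sequence of cutoffs $r_1,r_2,\dots$ in $\mathbb R$, with weights $\mu_k=1/\{k(k+1)\}$. Let $\tilde Y_k=1$ if $Y>r_k$ and $\tilde Y_k=-1$ otherwise, and put $\eta_k(\mathbf x)=P(Y>r_k\mid\mathbf X=\mathbf x)$. For a fixed cost $C>0$ and $\mathbf f=(f_1,f_2,\dots)$, define

$$\Lambda(\mathbf f)=\sum_k\mu_kE\,\ell\{\tilde Y_k,f_k(\mathbf X)\},\qquad \ell(y,u)=u^2+C\ln(1+e^{-yu}). \tag{3}$$

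This is the PLR objective with a nonlinear score. We use the second moment of the score in place of its variance, which keeps the solution finite at cutoffs outside the range of $Y$.

Write $\|\mathbf f\|_P^2=\sum_k\mu_kEf_k(\mathbf X)^2$, $\kappa=1+C/8$ and $\psi(u)=2u/C+(1+e^{-u})^{-1}$. We call $L=\inf\Lambda$ the *noise level*. Let $L(S)$ be the infimum over functions of $\mathbf X_S$, which is the noise level of $(Y,\mathbf X_S)$.

**Proposition 1.** *For every law of $(Y,\mathbf X)$, the minimizer $\mathbf f_0$ of (3) is given by $f_{0,k}=\psi^{-1}(\eta_k)\in[-C/2,C/2]$. It generates the central $\sigma$-field, and*

$$\|\mathbf f-\mathbf f_0\|_P^2\le\Lambda(\mathbf f)-L\le\kappa\|\mathbf f-\mathbf f_0\|_P^2. \tag{4}$$

*Let $\delta(S)$ be the $\|\cdot\|_P$-distance from $\mathbf f_0$ to the functions of $\mathbf X_S$. Then $S$ is sufficient if and only if $\delta(S)=0$, or equivalently $L(S)=L$.*

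### 2.2. Sample Estimation

For $S\subseteq[p]$, let $\mathcal H_S$ be the Hilbert space with reproducing kernel $K_S(\mathbf x,\mathbf x')=\prod_{j\in S}\min(x_j,x_j')$ and norm $\|\cdot\|_S$. The space $\mathcal H_\emptyset$ consists of the constants. A member of $\mathcal H_S$ vanishes when $x_j=0$ for some $j\in S$. Hence a decomposition $f=\sum_Sf_S$ with $f_S\in\mathcal H_S$ is unique. In the spirit of [6, 7], put

$$\|f\|=\sum_S(|S|+1)\|f_S\|_S,\qquad \|f\|_{(j)}=\sum_{S\ni j}(|S|+1)\|f_S\|_S .$$

Then $\sup|f|\le\|f\|$, and every polynomial has finite norm. Setting $x_j=0$ deletes exactly the components counted in $\|f\|_{(j)}$.

Given $n$ independent observations and a radius $R\ge1$, let $\hat\Lambda$ be the sample version of (3). Let $\mathcal F(S)$ consist of the sequences $\mathbf f$ that depend only on $\mathbf x_S$, with $\|f_k\|\le R$ for $k\le n$ and $f_k=0$ for $k>n$. The *kernel PLR on $S$* solves the convex problem

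$$V_n(S)=\min_{\mathbf f\in\mathcal F(S)}\hat\Lambda(\mathbf f). \tag{5}$$

Projecting each $f_S$ on the span of the $K_S(\mathbf x_i,\cdot)$ preserves the fitted values and increases no norm. Thus (5), and (6) below, reduce to continuous problems on compact finite-dimensional sets. We always take measurable minimizers.

### 2.3. Large Sample Properties

Put $N=n/\log(enp)$ and $\varepsilon_n=R^2/\sqrt N$. In all asymptotic statements we take $R=R_n=\max(1,N^{1/8})$, so that $\varepsilon_n=N^{-1/4}$ once $N\ge1$.

**Proposition 2.** *For every fixed law of $(Y,\mathbf X)$ and every $S$, $V_n(S)\to L(S)$ almost surely. The kernel PLR on $[p]$ satisfies $\|\hat{\mathbf f}-\mathbf f_0\|_P\to0$ almost surely.*

For a sufficient set $A$, let $P$ be the law of $(Y,\mathbf X_A)$. Its approximation error is

$$\mathcal A_P(R)=\sum_k\mu_k\inf\big\{E(f-f_{0,k})^2:\ f\text{ depends only on }\mathbf x_A,\ \|f\|\le R\big\}.$$

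This quantity does not involve the other predictors. It is at most $C^2/4$ and tends to zero as $R\to\infty$, because polynomials are dense.

## 3. Penalized Kernel PLR for Sparse SDR

### 3.1. Penalized Kernel Principal Logistic Regression

Let $p_\lambda$ be the SCAD penalty with fixed shape parameter $a>2$. It is concave and nondecreasing, equals $\lambda t$ for $0\le t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$. The *penalized kernel PLR* is a global minimizer $\hat{\mathbf f}$ over $\mathcal F([p])$ of

$$\hat\Lambda(\mathbf f)+\sum_{j=1}^pp_\lambda\Big(\max_k\|f_k\|_{(j)}\Big). \tag{6}$$

It selects $\hat A=\{j:\max_k\|\hat f_k\|_{(j)}>0\}$. An *oracle fit* is a solution of (5) with $S=A$.

**Theorem 1.** *(Oracle property) Let $A$ be sufficient, $q=|A|$, and*

$$\Delta=\min\{\delta(S):|S|\le q,\ S\ne A\},$$

*with $\min\emptyset=\infty$. There is $c_0>0$, depending only on $C$ and $a$, such that the following holds with probability at least $1-n^{-2}$. For every $\lambda\in(0,1]$ satisfying*

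$$\mathcal A_P(R)+\varepsilon_n\le c_0\lambda^2,\qquad (q+1)\lambda\le c_0\Delta, \tag{7}$$

*every global minimizer of (6) has $\hat A=A$ and is an oracle fit.*

The irrelevant predictors enter only through $\log p$ and $\Delta$. They may be discrete, heavy-tailed before transformation, or collinear with one another.

Suppose, for example, that $P$ is fixed and the $\eta_k$ are Hölder continuous of some order $\alpha\in(0,1]$, uniformly in $k$. Smoothing at scale $t$ gives error $O(t^\alpha)$ and norm $O(t^{-q})$, so $\mathcal A_P(R)=O(R^{-2\alpha/q})$. The single choice $\lambda=1/\log N$ then gives the oracle property for all $\alpha$ and $q$, whenever $\log p=o(n)$ and $\liminf\Delta>0$.

This range of $p$ cannot be enlarged. Take $\mathbf X$ uniform and $Y$ binary with $P(Y=1\mid\mathbf X)=1/2+\theta(X_j-1/2)$. By Fano's inequality, the average probability of finding $j$ is at most $(n\theta^2+\log2)/\log p$. Unless $\log p=o(n)$, this excludes consistency for a small fixed $\theta$.

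### 3.2. Computation

For fixed $p$, the nonconvex search can be avoided. Suppose that the relevant set exists, and put

$$I_j=V_n([p]\setminus\{j\})-V_n([p]).$$

By Propositions 1 and 2, $I_j$ has a positive limit for $j\in A$. For $j\notin A$, inequality (A.2) gives $I_j=O\{\mathcal A_P(R_n)+\varepsilon_n\}$ almost surely.

Suppose that $\lambda_n\to0$ and $\mathcal A_P(R_n)+\varepsilon_n=o(\lambda_n^2)$. Then $\{j:I_j>\lambda_n^2\}=A$ eventually, and refitting on this set gives a global minimizer of (6), by the last step of Appendix A.3. This takes $p+2$ convex programs. We do not claim polynomial running time as $p$ grows.

### 3.3. Tuning $\lambda$

For each fixed law with a relevant set, (7) eventually has solutions. The solution path therefore contains an oracle fit with no regularity assumption, and the only difficulty is to choose $\lambda$. We now determine when this can be done, by this method or by any other.

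A *selector* is a collection of measurable, possibly randomized, rules returning $\hat A\subseteq[p]$, one for each $n$ and $p$. It is *safe* if $P(\hat A\text{ is sufficient})\to1$ under every fixed law. Safety is the model-free requirement of SDR. The rule that keeps every predictor is safe.

Let $\mathcal M$ be any family of laws of $(Y,\mathbf Z)$, with $\mathbf Z\in[0,1]^q$, in which no proper subvector of $\mathbf Z$ is sufficient. The dimension $q\ge1$ may vary within $\mathcal M$. An *extension* of $P\in\mathcal M$ is any law of $(Y,\mathbf X)$ that has a relevant set $A$ with $(Y,\mathbf X_A)\sim P$.

Call $\mathcal M$ *certifiable* if, for each $q$, there are statistics $\hat L_n$ of $n$ observations of $(Y,\mathbf Z)$ such that, almost surely,

$$\hat L_n\to L\ \text{ under every law},\qquad \hat L_n\le L\ \text{ for all large }n\text{ under every law in }\mathcal M. \tag{8}$$

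**Theorem 2.** *(Characterization) The following statements are equivalent.*

*(a) Some safe selector has $\liminf_nP(\hat A=A)>0$ under every extension of a member of $\mathcal M$ by one irrelevant predictor.*

*(b) $\mathcal M$ is certifiable.*

*(c) There is a data-driven $\lambda_n$ for which the penalized kernel PLR is safe and has the following property. Under every fixed extension of a member of $\mathcal M$, almost surely for all large $n$, it selects $A$ and is an oracle fit.*

*They are implied by*

*(d) There is a positive function $\rho(R)\to0$ such that $\mathcal A_P(R)=O\{\rho(R)\}$ for each $P\in\mathcal M$.*

*If, for each $q$, the members of $\mathcal M$ have bounded densities with respect to a common probability measure, then all four statements are equivalent. The bounds may depend on the member.*

*Under (d), the deterministic choice $\lambda_n=\{\rho(R_n)+\varepsilon_n\}^{1/4}$ gives the oracle property with probability tending to one, along every sequence of extensions of a fixed $P\in\mathcal M$ with $\log p=o(n)$ and $\liminf\Delta>0$.*

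Thus a nonvanishing chance of removing one predictor already implies that any fixed number can be removed almost surely. Moreover, no safe method is consistent on the extensions of a family on which every tuning of (6) fails.

The direction of the inequality in (8) is essential. The estimator $V_n([q])+\sqrt{\varepsilon_n}$ converges to $L$ from above under every law. A bound from below is what tells us how much of the regression remains to be learned. Related asymmetries appear in one-sided inference [19], and the Bayes error is known to have no universal rate of estimation [20].

The main implication is from (a) to (b), and its idea is as follows. A second, conditionally independent response would reveal the error of any fit. It would also be an irrelevant predictor, so the selector would tend to discard it. We do not observe it, so we maximize the apparent error over all artificial columns that the selector tends to discard. Safety forces this maximum to vanish.

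## 4. Limits of Model-Free Selection

### 4.1. Testing Conditional Independence

The same conversion applies when power is required only within a model. Let $\mathcal M\subseteq\mathcal U$ be arbitrary families of laws of $(Y,\mathbf Z)$, with $q$ fixed, and let $W\in[0,1]$. The *nulls* are the laws with $Y\perp W\mid\mathbf Z$ whose $(Y,\mathbf Z)$-margin lies in $\mathcal M$. The *alternatives* are the laws without this independence whose margin lies in $\mathcal U$.

**Theorem 3.**

*(a) Tests whose error probability tends to zero at every null and every alternative exist if and only if there are statistics $\hat L_n$ that, almost surely, converge to $L$ on $\mathcal U$ and are eventually at most $L$ on $\mathcal M$.*

*(b) The following are equivalent. For every $\alpha\in(0,1)$, there are tests with level $\alpha$ at every $n$ and power tending to one at every alternative. For every $\alpha\in(0,1)$, there are lower confidence bounds for $L$ with coverage at least $1-\alpha$ on $\mathcal M$ at every $n$ that are consistent on $\mathcal U$.*

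Part (b) identifies exactly which assumptions on $(Y,\mathbf Z)$ restore the valid and consistent testing excluded by [13]. They need not be smoothness assumptions. For example, $\mathcal M=\mathcal U$ may consist of all laws with a given noise level.

### 4.2. Smoothness of the Regression and the Design

We next allow assumptions on the whole design. Let $Y$ be binary and $J,J'\subseteq[p]$. Define $\mathcal P(J,J')$ by the following conditions.

- The function $\eta(\mathbf x)=P(Y=1\mid\mathbf X=\mathbf x)$ is continuous, with values in $(0,1)$.
- The predictor has a positive continuous density $g$ on $[0,1]^p$.
- The function $\eta$ is Hölder continuous in $\mathbf x_J$, and $g$ is Hölder continuous in $\mathbf x_{J'}$, uniformly in the remaining coordinates. The exponents and constants are unknown.

Here $A$ is the set of coordinates on which $\eta$ depends.

**Theorem 4.** *Let $p\ge2$. A selector with $P(\hat A=A)\to1$ throughout $\mathcal P(J,J')$ exists if and only if $J\cup J'=[p]$. If, say, $1\notin J\cup J'$, then the following also hold.*

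*(a) Suppose that a list $\mathcal L_n$ of subsets satisfies $P(A\in\mathcal L_n)\to1$ at every member with $A\ne\emptyset$. For each $\gamma>0$, some member has $P(|\mathcal L_n|\ge p)\ge1-\gamma$ for all large $n$.*

*(b) For every safe selector, some member with $A=\{1\}$ has $\limsup_nP(\hat A=[p])=1$.*

The bound in (a) is attained. Rank the predictors by the statistics $I_j$ of Section 3.2. Under every law with a nonempty relevant set, one of the $p$ initial segments eventually equals $A$. No form of cross-validation or information criterion can always shorten this list.

The positive part allows both $\eta$ and $g$ to be arbitrarily rough, provided that they are rough in different coordinates. The cancellation behind this is an elementary case of compensated compactness [21]. The selector used for this part is a histogram rule.

### 4.3. Known Noise Level and Replicated Responses

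Outside information about the noise level can replace smoothness altogether.

**Proposition 3.** *Let $p$ be fixed, and let $\mathbf X$ have a density on $[0,1]^p$ bounded away from zero and infinity, with unknown bounds. Suppose either that $L$ is known, or that each $\mathbf X_i$ comes with two conditionally independent and identically distributed responses. Then there is a data-driven $\lambda_n$ such that, for every conditional law of $Y$, the penalized kernel PLR almost surely selects $A$ and is an oracle fit for all large $n$.*

The first case includes $Y=f(\mathbf X)$ with $f$ merely measurable, since then $L=\min_u\ell(1,u)$.

## 5. Discussion

We have given a penalized kernel version of PLR and proved its oracle property in growing dimension. Theorem 2 shows that, with suitable tuning, it succeeds on every family of regressions from which a safe method can remove arbitrary irrelevant predictors.

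These results concern what is possible, and we have not optimized the rates in (7). The general tuning rule obtained from Theorem 2(a) involves an exhaustive search, whereas the rules from Theorem 2(d) and Proposition 3 are explicit. Theorem 2 covers all assumptions on the response and its relevant predictors. For assumptions that also restrict the irrelevant predictors, Theorem 4 settles one natural scale, and we do not give a general criterion.

## Appendix A. Proofs

### Appendix A.1. Preliminaries

We write $\mathbb P_n$ for the empirical measure and $\ell'=\partial\ell/\partial u$. Constants $c$ depend only on $C$ and $a$ and may change from line to line. We use symmetrization, contraction and the bounded differences inequality [22], together with the following facts.

(F1) A U-statistic of order $m$ with a bounded kernel converges almost surely to its mean. If the kernel takes values in $[0,1]$, the statistic falls below its mean by $t$ or more with probability at most $\exp(-2\lfloor n/m\rfloor t^2)$ [23, Chapter 5].

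(F2) Suppose that laws $P_m$ have uniformly bounded densities with respect to a probability measure $\nu$, converging weak* in $L^\infty(\nu)$ to the density of $P$. Then $P_m^n\phi\to P^n\phi$ for every $n$ and every bounded measurable $\phi$. This is immediate for products of functions of one observation, and their span is dense in $L^1(\nu^n)$.

**Lemma 1.** *With probability at least $1-n^{-2}$, for all $\mathbf f\in\mathcal F([p])$ and all $\mathbf g$ with $\sup_k\|g_k\|\le1$,*

$$|\hat\Lambda(\mathbf f)-\Lambda(\mathbf f)|+\Big|\sum_k\mu_k(\mathbb P_n-E)\{\ell'(\tilde Y_k,f_k)g_k\}\Big|\le c\varepsilon_n. \tag{A.1}$$

*Proof of Lemma 1.* Condition on the data. For independent random signs $\sigma_i$, put $G_S=\|n^{-1}\sum_i\sigma_iK_S(\mathbf x_i,\cdot)\|_S$. Then

$$\sup_{\|g\|\le1}\Big|n^{-1}\sum_i\sigma_ig(\mathbf x_i)\Big|=\max_S\frac{G_S}{|S|+1}.$$

Since $K_S\le1$, we have $EG_S\le n^{-1/2}$ and $P(G_S>n^{-1/2}+t)\le e^{-nt^2/2}$. Take $t^2=2(|S|+1)\{\log(2p)+u\}/n$ for $u\ge0$. There are at most $p^s$ sets of size $s$, so these probabilities sum to at most $e^{-u}$. The expected maximum is therefore at most $c\{\log(ep)/n\}^{1/2}$.

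On $[-R,R]$, the loss is $cR$-Lipschitz, while $\ell'$ is $c$-Lipschitz and bounded by $cR$. Apply symmetrization and contraction, using $4uv=(u+v)^2-(u-v)^2$ for the product of $\ell'/R$ and $g_k$. For each $k$, the two empirical processes then have expected suprema at most $cR^2\{\log(ep)/n\}^{1/2}$. The $\mu$-weighted sum of these suprema changes by at most $cR^2/n$ when one observation changes. The bounded differences inequality gives (A.1). $\square$

By the Borel–Cantelli lemma, under a fixed law (A.1) holds almost surely for all large $n$.

### Appendix A.2. Proofs of Propositions 1 and 2

The derivative of $u\mapsto E\{\ell(\tilde Y_k,u)\mid\mathbf X\}$ is $C\{\psi(u)-\eta_k\}$, and its second derivative lies in $[2,2\kappa]$. This gives the formula for $\mathbf f_0$, its range, and (4).

The cutoffs are dense and $\psi$ is a bijection. Hence $\mathbf f_0(\mathbf X)$ generates the same $\sigma$-field as the conditional law of $Y$ given $\mathbf X$, up to null sets. A sub-$\sigma$-field of $\sigma(\mathbf X)$ is sufficient exactly when this conditional law is measurable with respect to it. Together with $\delta(S)^2\le L(S)-L\le\kappa\delta(S)^2$, this proves Proposition 1.

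Polynomials in $\mathbf x_S$ are dense in $L^2$ of any law on the cube, so $\inf_{\mathcal F(S)}\Lambda\to L(S)$. Lemma 1 and (4) now give Proposition 2. $\square$

### Appendix A.3. Proof of Theorem 1

Work on the event (A.1), which does not depend on $\lambda$. Since $\sum_{k>n}\mu_k\le1/n\le\varepsilon_n$, (4) gives $V_n(A)\le L+\kappa\mathcal A_P(R)+c\varepsilon_n$. Hence, with $\zeta=c\{\mathcal A_P(R)+\varepsilon_n\}$,

$$\hat\Lambda(\mathbf f)-V_n(A)\ge\|\mathbf f-\mathbf f_0\|_P^2-\zeta\qquad\text{for all }\mathbf f\in\mathcal F([p]). \tag{A.2}$$

Let $\hat{\mathbf f}$ minimize (6). Put $t_j=\max_k\|\hat f_k\|_{(j)}$ and $\tau=(a+1)\lambda^2/2$. The value of (6) at an oracle fit is at most $V_n(A)+q\tau$, so

$$\|\hat{\mathbf f}-\mathbf f_0\|_P^2+\sum_jp_\lambda(t_j)\le\zeta+q\tau. \tag{A.3}$$

Choose $c_0$ small enough that (7) implies $\zeta<\tau$. By concavity, $p_\lambda(t)\ge\lambda t/2$ on $[0,a\lambda]$.

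*Step 1: the large components are the relevant ones.* Let $B=\{j:t_j\ge a\lambda\}$. By (A.3), $|B|\le q$ and $\sum_{j\notin B}t_j\le(a+1)(q+1)\lambda$. Setting all coordinates outside $B$ to zero changes each $\hat f_k$ uniformly by at most this sum. Thus

$$\delta(B)\le\{(q+1)\tau\}^{1/2}+(a+1)(q+1)\lambda\le2(a+1)(q+1)\lambda<\Delta$$

for small $c_0$. Therefore $B=A$, and (A.3) becomes

$$\|\hat{\mathbf f}-\mathbf f_0\|_P^2+\sum_{j\notin A}p_\lambda(t_j)\le\zeta. \tag{A.4}$$

*Step 2: the other components vanish.* Suppose that $t_j>0$ for some $j\notin A$. By (A.4), $t_j\le2\zeta/\lambda$. Let $g_k$ be the sum of the components of $\hat f_k$ that involve $j$. Then $\|g_k\|\le t_j$, and $\hat{\mathbf f}-\mathbf g$ is feasible.

We have $|E\{\ell'(\tilde Y_k,u)\mid\mathbf X\}|\le2\kappa|u-f_{0,k}(\mathbf X)|$. Taylor's formula, (A.1) and (A.4) therefore give

$$\hat\Lambda(\hat{\mathbf f}-\mathbf g)-\hat\Lambda(\hat{\mathbf f})\le t_j\big(2\kappa\sqrt\zeta+c\varepsilon_n+\kappa t_j\big)<\lambda t_j/2,$$

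where the last step uses (7), $\lambda\le1$ and a small $c_0$. The $j$th penalty falls by at least $\lambda t_j/2$, and no other penalty increases. This contradicts minimality, so $\hat A=A$.

*Step 3: the fit is an oracle fit.* The penalty at $\hat{\mathbf f}$ is exactly $q\tau$. Comparison with an oracle fit gives $\hat\Lambda(\hat{\mathbf f})\le V_n(A)$, so $\hat{\mathbf f}$ solves (5) on $A$. The minimum of (6) is thus $V_n(A)+q\tau$, and every oracle fit attains it. $\square$

### Appendix A.4. Two Lemmas for Theorems 2 and 3

Fix $q$ and write $O=(Y,\mathbf Z)$. Give $\mathcal W=\{1,2,\dots\}\times\{0,1\}$ the discrete topology. A fixed injection into $[0,1]$ lets us treat a $\mathcal W$-valued variable as one predictor.

A *column* is a vector $\mathbf w=((k_i,v_i))_{i\le n}\in\mathcal W^n$ such that

$$\#\{i:k_i>k\}\le n/(k+1)+n^{2/3}\qquad\text{for every }k\ge1. \tag{A.5}$$

For a function $\phi$ of $m$ pairs $(o,w)$, let $U_n(\phi,\mathbf w)$ be its average over the pairs $(O_i,w_i)$, taken over all ordered $m$-tuples of distinct indices. The first lemma allows the columns to depend on the data in any way.

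**Lemma 2.** *Let $O_1,O_2,\dots$ be independent with law $P$, and let $\Phi$ be a countable set of bounded Borel functions of this kind. With probability one, the following holds. For every sequence of columns $\mathbf w_n$, indexed by an infinite set of $n$, there are a subsequence and a law $Q$ of $(O,W)$ with margin $P$ such that $U_n(\phi,\mathbf w_n)\to Q^m\phi$ for all $\phi\in\Phi$, where $m$ is the order of $\phi$.*

*Proof of Lemma 2.* Fix $\phi\in\Phi$ and an integer $l\ge1$, and enumerate $\mathcal W^m$ as $\mathbf u_1,\mathbf u_2,\dots$. Approximate $\phi(\cdot,\mathbf u_j)$ in $L^1(P^m)$, within $2^{-j}/l$, by a continuous function bounded by $\sup|\phi|$. These approximations define a bounded continuous function $\phi_l$. The envelope

$$H_{\phi,l}=\sup_j|\phi(\cdot,\mathbf u_j)-\phi_l(\cdot,\mathbf u_j)|$$

is a bounded function of $(o_1,\dots,o_m)$ alone, with mean at most $1/l$.

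With probability one, $\mathbb P_n\to P$ weakly and, by (F1), the U-statistics of all the $H_{\phi,l}$ converge to their means. This event does not involve the columns. Fix an outcome in it.

By (A.5), the empirical laws $Q_n$ of the pairs $(O_i,w_{n,i})$ are tight. Along a subsequence they converge weakly to a law $Q$ with margin $P$. Then $Q_n^m\phi_l\to Q^m\phi_l$, and $U_n(\phi_l,\mathbf w_n)-Q_n^m\phi_l=O(1/n)$. Replacing $\phi_l$ by $\phi$ costs at most $1/l$ in the limit on each side. Hence $\limsup|U_n(\phi,\mathbf w_n)-Q^m\phi|\le2/l$ for every $l$. $\square$

For a law $P$ of $(Y,\mathbf Z)$, define a law $Q_P$ of $(Y,\mathbf Z,W)$, with $W=(K,V)$, by

$$P(K=k\mid Y,\mathbf Z)=\mu_k,\qquad P(V=1\mid Y,\mathbf Z,K)=\tfrac14+\tfrac12\eta_K(\mathbf Z).$$

Under $Q_P$ we have $Y\perp W\mid\mathbf Z$. The variable $V$ is a noisy replicate of the response, dichotomized at a random cutoff.

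**Lemma 3.** *Let $\mathcal M\subseteq\mathcal U$, and let $\phi_m$ be $[0,1]$-valued Borel functions of $m$ observations of $(O,W)$. Assume that*

*(i) $Q^m\phi_m\to0$ for every $Q$ with margin in $\mathcal U$ under which $Y\perp W\mid\mathbf Z$ fails;*

*(ii) $\liminf_mQ_P^m\phi_m>0$ for every $P\in\mathcal M$.*

*Then there are statistics $\hat L_n$ that, almost surely, converge to $L$ on $\mathcal U$ and are eventually at most $L$ on $\mathcal M$.*

*Proof of Lemma 3.* By separating odd and even observations, we may work with two independent samples of size $n$. Fit the kernel PLR to the first, and let $\hat\eta_k$ be $\psi(\hat f_k)$ truncated to $[0,1]$. Proposition 2 gives

$$D_n:=\sum_k\mu_k\int(\hat\eta_k-\eta_k)^2\,dP\to0\quad\text{almost surely}.$$

All averages below use the second sample. Put

$$s_{\hat\eta}\{(y,\mathbf z),(k,v)\}=\{1(y>r_k)-\hat\eta_k(\mathbf z)\}\{2v-\tfrac12-\hat\eta_k(\mathbf z)\}.$$

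For an integer $b\ge1$, call a column *$b$-plausible* if $U_n(\phi_m,\mathbf w)\ge1/b$ for all $m$ with $b\le m\le\sqrt n$. This requirement weakens as $b$ increases. Define

$$T_n(b)=\sup\{U_n(s_{\hat\eta},\mathbf w):\mathbf w\text{ is }b\text{-plausible}\},$$

with $\sup\emptyset=-\infty$. The supremum is over a countable set, so it is measurable. Let $b_n$ be the largest $b\le n$ with $T_n(b)\le1/b$, and let $b_n=1$ if there is none.

*Step 1: for $P\in\mathcal U$, $\limsup_nT_n(b)\le0$ almost surely for every $b$.* Hoeffding's inequality, conditionally on the first sample, gives $\mathbb P_n|\hat\eta_k-\eta_k|\to0$ almost surely for each $k$. By (A.5), for every column and every $h\ge1$,

$$|U_n(s_{\hat\eta},\mathbf w)-U_n(s_\eta,\mathbf w)|\le3\Big\{\sum_{k\le h}\mathbb P_n|\hat\eta_k-\eta_k|+\frac1{h+1}+n^{-1/3}\Big\}.$$

The left side therefore tends to zero uniformly over columns.

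Apply Lemma 2 with $\Phi=\{s_\eta,\phi_1,\phi_2,\dots\}$. If $\limsup_nT_n(b)>0$, a sequence of $b$-plausible columns yields a law $Q$ with margin $P$ such that

$$Qs_\eta>0,\qquad Q^m\phi_m\ge1/b\quad\text{for all }m\ge b.$$

By (i), $Y\perp W\mid\mathbf Z$ under $Q$. But then $E_Q\{1(Y>r_K)\mid\mathbf Z,W\}=\eta_K(\mathbf Z)$, so $Qs_\eta=0$. This contradiction proves the claim. In particular, $b_n\to\infty$ almost surely.

*Step 2: for $P\in\mathcal M$, eventually $D_n\le1/b_n+n^{-1/3}$.* Enlarge the probability space so that the second sample is part of an independent sample $(O_i,W_i)$ from $Q_P$. Write $\mathbf W=(W_1,\dots,W_n)$. By (ii), there is $b_0$ with $Q_P^m\phi_m\ge2/b_0$ for all $m\ge b_0$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and (F1), $\mathbf W$ fails to be a $b_0$-plausible column with probability at most

$$2\exp(-2n^{1/3})+\sqrt n\exp(-2\lfloor\sqrt n\rfloor/b_0^2).$$

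Given $(\mathbf Z,K)$, the variables $1(Y>r_K)$ and $2V-1/2$ are independent, and both have mean $\eta_K(\mathbf Z)$. Conditionally on the first sample, $U_n(s_{\hat\eta},\mathbf W)$ therefore has mean $D_n$. It is at least $D_n-n^{-1/3}$ except with probability $\exp(-cn^{1/3})$.

These probabilities are summable, and $b_n\ge b_0$ eventually. Hence, almost surely for all large $n$,

$$D_n-n^{-1/3}\le T_n(b_0)\le T_n(b_n)\le1/b_n. \tag{A.6}$$

*Step 3: the estimator.* Let $\tilde f_k=\psi^{-1}(\hat\eta_k)$. Since $\psi^{-1}$ is $(C/2)$-Lipschitz, (4) gives $0\le\Lambda(\tilde{\mathbf f})-L\le\kappa C^2D_n/4$. Put

$$\hat L_n=\hat\Lambda(\tilde{\mathbf f})-n^{-1/3}-\frac{\kappa C^2}4\Big(\frac1{b_n}+n^{-1/3}\Big). \tag{A.7}$$

By Hoeffding's inequality, $|\hat\Lambda(\tilde{\mathbf f})-\Lambda(\tilde{\mathbf f})|\le n^{-1/3}$ except with probability $2\exp(-cn^{1/3})$. Step 1 now gives $\hat L_n\to L$ on $\mathcal U$, and Step 2 gives $\hat L_n\le L$ eventually on $\mathcal M$. $\square$

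### Appendix A.5. Proof of Theorem 2

*(a) implies (b).* Fix $q$, and take $\mathcal U$ to be all laws of $(Y,\mathbf Z)$. Let $\phi_m$ be the probability, given $m$ observations with predictors $(\mathbf Z,W)$, that the selector omits $W$. If a set omitting $W$ is sufficient, then $Y\perp W\mid\mathbf Z$. Safety therefore gives condition (i) of Lemma 3.

To verify (ii), it is enough to show that $Q_P$ is an extension of $P\in\mathcal M$. The vector $\mathbf Z$ is sufficient under $Q_P$. Suppose that $(\mathbf Z_S,W)$ is sufficient, so that every $\eta_k(\mathbf Z)$ is almost surely a function of $(\mathbf Z_S,W)$. The event $W=(1,0)$ has conditional probability at least $1/8$ given $\mathbf Z$. Restricting to this event shows that every $\eta_k(\mathbf Z)$ is almost surely a function of $\mathbf Z_S$. Hence $S=[q]$. Supersets of sufficient sets are sufficient, so every sufficient set contains $[q]$. Thus (a) gives (ii), and Lemma 3 gives (8).

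*(b) implies (c).* Let $\hat L_n(S)$ be the statistic in (8) computed from $(Y,\mathbf X_S)$. Put

$$G_n=\max_{\emptyset\ne S\subseteq[p]}\{V_n(S)-\hat L_n(S)\}_+,\qquad\lambda_n=(G_n+\varepsilon_n)^{1/4}. \tag{A.8}$$

By Proposition 2, $\lambda_n\to0$ almost surely under every law. Inequality (A.3) holds for any sufficient set and any $\lambda$. Applied to $[p]$, it gives $\delta(\hat A)\le\|\hat{\mathbf f}-\mathbf f_0\|_P\to0$. There are finitely many subsets, so $\hat A$ is eventually sufficient. The selector is therefore safe.

Under an extension of $P\in\mathcal M$, eventually $\hat L_n(A)\le L$. Also $V_n(A)\ge L+\mathcal A_P(R_n)-c\varepsilon_n$, by (4) and (A.1). Hence

$$\mathcal A_P(R_n)+\varepsilon_n=O(G_n+\varepsilon_n)=o(\lambda_n^2).$$

Since $A$ is the relevant set, $\Delta>0$. Thus (7) holds eventually, and the proof of Theorem 1 gives (c).

It is immediate that (c) implies (a).

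*Consequences of (d).* The stated deterministic $\lambda_n$ tends to zero and satisfies $\mathcal A_P(R_n)+\varepsilon_n=o(\lambda_n^2)$ whenever $N\to\infty$. This holds when $\log p=o(n)$. Theorem 1 and the safety argument above give both (c) and the final assertion.

*(b) implies (d) for bounded densities.* Write $L_P$ for the noise level of $P$. Let $\mathcal M_b$ consist of the $P\in\mathcal M$ with $q\le b$, density at most $b$, and

$$P^n(\hat L_n\le L_P)\ge1/2\qquad\text{for all }n\ge b.$$

These families cover $\mathcal M$. Put $\rho_b(R)=\sup_{P\in\mathcal M_b}\mathcal A_P(R)$, with value zero if $\mathcal M_b$ is empty. We claim that $\rho_b(R)\to0$.

Otherwise there are $\gamma>0$, radii $R'_m\to\infty$ and $P_m\in\mathcal M_b$ with $\mathcal A_{P_m}(R'_m)\ge\gamma$. Pass to a subsequence along which $q$ is constant and the densities converge weak* to that of a law $P$. Let $\mathbf f$ have finitely many nonzero entries, all polynomials. By (4), $\Lambda_{P_m}(\mathbf f)-L_{P_m}\ge\gamma$ for large $m$. Letting $m\to\infty$ and then minimizing over $\mathbf f$ gives

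$$\limsup_mL_{P_m}\le L_P-\gamma.$$

By (F2), $P^n(\hat L_n\le L_P-\gamma/2)\ge1/2$ for every $n\ge b$. This contradicts the consistency of $\hat L_n$ under $P$ and proves the claim.

Since $\rho_b\le C^2/4$, the function $\rho(R)=R^{-1}+\sum_b2^{-b}\rho_b(R)$ tends to zero and satisfies (d). $\square$

### Appendix A.6. Proof of Theorem 3

Given $\hat L_n$, let $V_n$ be the value of (5) with predictors $(\mathbf Z,W)$. Reject when

$$V_n+\sqrt{\varepsilon_n}<\hat L_n.$$

At an alternative, Propositions 1 and 2 show that $V_n$ has a limit strictly below the noise level $L$ of $(Y,\mathbf Z)$. The power therefore tends to one.

At a null, (A.1) gives $V_n+\sqrt{\varepsilon_n}\ge L$ with probability at least $1-n^{-2}$, for all $n$ beyond a distribution-free threshold. This proves sufficiency in (a). For (b), use a bound with coverage $1-\alpha/2$, and always accept until $n$ exceeds that threshold and $n^{-2}\le\alpha/2$.

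Necessity in (a) is Lemma 3, with $\phi_m$ the acceptance probability. In (b), we have $Q_P^m\phi_m\ge1-\alpha$ for all $m$ and all $P\in\mathcal M$. Thus $b_0=\lceil2/(1-\alpha)\rceil$ works in Step 2 for all $P\in\mathcal M$ at once.

Replace $1/b_n$ in (A.7) by $\max\{T_n(b_0),0\}$. The estimator remains consistent on $\mathcal U$ by Step 1. By the probability bounds for Step 3 and for the first inequality in (A.6), $\sup_{P\in\mathcal M}P(\hat L_n>L)\to0$. Set $\hat L_n=0$ for the finitely many $n$ at which this supremum exceeds $\alpha$. $\square$

### Appendix A.7. Proof of Theorem 4

*The case $J\cup J'=[p]$.* Partition the cube into $M^p$ equal cubic cells, where $M=\lfloor n^{1/(4p)}\rfloor$. Each cell has probability at least a constant times $n^{-1/4}$. By Hoeffding's inequality, the average response $\hat\eta(B)$ in cell $B$ almost surely satisfies

$$\max_B\Big|\hat\eta(B)-\frac{\int_B\eta g}{\int_Bg}\Big|=O(n^{-1/12}).$$

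Within $B$, fix the arguments $\mathbf x_J$ of $\eta$ and the arguments $\mathbf x_{J^c}$ of $g$ at a corner. Since $J^c\subseteq J'$, this changes both functions by $O(M^{-\alpha})$ for some $\alpha>0$. The resulting functions depend on disjoint coordinates, so they are independent under the uniform law on $B$. Hence, uniformly in $B$,

$$\frac{\int_B\eta g}{\int_Bg}=M^p\int_B\eta+O(M^{-\alpha}).$$

Select $j$ if $|\hat\eta(B)-\hat\eta(B')|>1/\log n$ for two cells that differ only in coordinate $j$. If $j\notin A$, then $\int_B\eta=\int_{B'}\eta$ for all such pairs, so $j$ is eventually omitted. If $j\in A$, continuity keeps the largest difference bounded away from zero, so $j$ is eventually selected.

*The case $1\notin J\cup J'$.* We combine a Baire category argument with the idea, used in [13], of hiding dependence in the fine structure of the conditioning variable.

Let $\mathcal B$ be the Banach algebra of continuous functions that are uniformly Lipschitz in $(x_2,\dots,x_p)$. Its norm is the supremum norm plus this Lipschitz constant. Let $\mathcal X\subseteq\mathcal P(J,J')$ consist of the pairs $(\eta,g)\in\mathcal B^2$ with $0<\eta<1$, $g>0$ and $\int g=1$. Let $\mathcal X_s$ be the subset with $A=[s]$, for $1\le s\le p$. Each $\mathcal X_s$ is an open subset of a closed affine space, so it is a Baire space. The expectation of any bounded statistic is continuous on $\mathcal X$.

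We claim the following.

(∗) *If an inequality $P^n\phi\ge t$, with $\phi$ bounded, holds throughout an open set $\mathcal O\subseteq\mathcal X_s$, then it holds in an $\mathcal X$-neighborhood of each point of $\mathcal O$. The neighborhood does not depend on $n$, $\phi$ or $t$.*

Fix $(\eta_0,g_0)\in\mathcal O$ and a small $\epsilon>0$. Let $(\eta,g)\in\mathcal X$ satisfy $\|\eta-\eta_0\|_{\mathcal B}<\epsilon^2/2$ and $\|g-g_0\|_{\mathcal B}<\epsilon$. Put $u=2(\eta-\eta_0)/\epsilon^2$, $\chi_m(\mathbf x)=\cos(2\pi mx_1)$, and

$$\eta^{(m)}=\eta_0+\epsilon\chi_m,\qquad g^{(m)}=\frac{g(1+\epsilon\chi_mu)}{\int g(1+\epsilon\chi_mu)}.$$

Since $\|\chi_m\|_{\mathcal B}=1$ and $\|u\|_{\mathcal B}<1$, these pairs are within $O(\epsilon)$ of $(\eta_0,g_0)$, uniformly in $m$. Also $\eta^{(m)}$ depends only on $x_1,\dots,x_s$. They therefore lie in $\mathcal O$ when $\epsilon$ is small.

As $m\to\infty$, $\chi_m\to0$ and $\chi_m^2\to1/2$ weak*. Hence, weak*,

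$$g^{(m)}\to g,\qquad\eta^{(m)}g^{(m)}\to(\eta_0+\epsilon^2u/2)g=\eta g.$$

Now (F2) proves (∗). The neighborhood meets every $\mathcal X_{s'}$ with $s'>s$, as we see by adding a small multiple of $x_{s+1}+\dots+x_{s'}$ to $\eta_0$.

*(a).* We construct nonempty open sets $\mathcal O_s\subseteq\mathcal X_s$ and integers $n_s$ such that

$$P([j]\in\mathcal L_n)\ge1-\gamma/p\qquad\text{for all }P\in\mathcal O_s,\ j\le s,\ n\ge n_s. \tag{A.9}$$

For $s=1$, start from $\mathcal G=\mathcal X_1$. For $s>1$, the induction hypothesis and (∗) give a nonempty open $\mathcal G\subseteq\mathcal X_s$ on which the inequalities hold for $j<s$ and $n\ge n_{s-1}$. By assumption, $\mathcal G$ is the union over $b$ of the relatively closed sets

$$\{P\in\mathcal G:P([s]\in\mathcal L_n)\ge1-\gamma/p\text{ for all }n\ge b\}.$$

By Baire's theorem, one of them has nonempty interior, which we take as $\mathcal O_s$. This proves (A.9).

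For $P\in\mathcal O_p$ and $n\ge n_p$, the list contains all of $[1],\dots,[p]$ with probability at least $1-\gamma$. This proves (a). A selector is a list of length one, so no consistent selector exists.

*(b).* Consider the closed sets

$$\mathcal E_b=\{P\in\mathcal X_1:P(\hat A\ne[p])\ge1/b\text{ for all }n\ge b\}.$$

If one had an interior point, (∗) would transfer its inequalities to a member of $\mathcal X_p$, contradicting safety. By Baire's theorem, a dense set of members of $\mathcal X_1$ lies outside all the $\mathcal E_b$. Each of them satisfies (b). $\square$

### Appendix A.8. Proof of Proposition 3

Let $g$ be the design density. Fixing a coordinate $j\in S$ at any value maps $\mathcal H_S$ into $\mathcal H_{S\setminus\{j\}}$ with norm at most one. Fixing coordinates therefore does not increase $\|f\|$.

Let $\mathbf f\in\mathcal F([p])$. By Fubini's theorem, for each $k$ we can fix the coordinates outside $A$ without increasing the Lebesgue $L^2$-distance from $f_k$ to $f_{0,k}$. Hence

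$$\mathcal A_P(R)\le\frac{\sup g}{\inf g}\,\|\mathbf f-\mathbf f_0\|_P^2. \tag{A.10}$$

If $L$ is known, put $G_n=\{V_n([p])-L\}_+$. By (4) and (A.1), the unpenalized fit satisfies $\|\hat{\mathbf f}-\mathbf f_0\|_P^2\le G_n+c\varepsilon_n$ eventually.

With a second response $Y'$, compute the unpenalized fit from half of the sample, using radius $R_n$. Let $G_n$ be the positive part of the average, over the other half, of

$$\sum_k\mu_k\{1(Y>r_k)-\psi(\hat f_k)\}\{1(Y'>r_k)-\psi(\hat f_k)\}.$$

Each term is bounded by $cR_n^2$ and has conditional mean $\|\psi(\hat{\mathbf f})-\psi(\mathbf f_0)\|_P^2$. Since $\psi$ is bi-Lipschitz, this mean lies between constant multiples of $\|\hat{\mathbf f}-\mathbf f_0\|_P^2$. By Hoeffding's inequality, $G_n$ is almost surely within $O(\varepsilon_n)$ of it.

In both cases $G_n\to0$, and (A.10) gives $\mathcal A_P(R_n)=O(G_n+\varepsilon_n)$ almost surely. Thus $\lambda_n=(G_n+\varepsilon_n)^{1/4}$ eventually satisfies (7), and the proof of Theorem 1 applies. $\square$
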